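# Reachability in Clock-Dependent Probabilistic Timed Automata Is EXPTIME-Hard with One Clock

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a clock-dependent probabilistic timed automaton, transition probabilities are piecewise linear functions of the clocks. Sproston showed that maximal reachability is undecidable with three clocks, and solvable in polynomial time with one clock under an initialisation condition. We show that without this condition the one-clock problem is EXPTIME-hard. Hardness holds even if the clock is never reset, all guards are $x\le 1$, and every path contains at most two arcs of non-constant probability. For one-clock automata with at most two such arcs per path, the problem is EXPTIME-complete and the maximum probability is rational. With at most one such arc the problem is in polynomial time, and with three the maximum probability can have doubly exponential algebraic degree. Finally, approximating the maximum probability within an error given in binary is PSPACE-hard already for acyclic one-clock automata.

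## 1 Introduction

The number of clocks largely determines the cost of verifying a timed model. Probabilistic timed automata (PTAs) [6], which add random branching to timed automata [2], illustrate this well: optimal reachability is solvable in polynomial time with one clock, and is EXPTIME-complete with two [5]. A single clock is easy to handle because its value matters only through comparisons with the constants of the model, and these divide the time axis into few intervals.

Sproston [9] introduced *clock-dependent* PTAs (cdPTAs), whose branching probabilities vary with the clock values. He proved that maximal reachability is undecidable with three clocks, gave a one-clock example with an irrational optimal delay, and described a conservative approximation by region graphs. He also proposed studying automata with fewer clocks and approximations with error guarantees. Later he obtained a polynomial-time algorithm for one-clock cdPTAs that are *initialised*, meaning that the clock takes an integer value between any two clock-dependent edges [10].

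In this paper we show how much harder one clock becomes without initialisation. We measure clock dependence by the *depth* of an automaton, the largest number of arcs of non-constant probability on a path. Rational coefficients are written in binary throughout.

After the definitions (Section 2), we prove that one-clock maximal reachability is EXPTIME-complete at depth two (Section 3). Hence no polynomial-time algorithm exists, whereas one does exist at depth one. The hard instances have no resets, and their guards and invariants are all $x\le1$. We then show how far Sproston's irrational example can be taken (Section 4). One-clock values are rational up to depth two, but at depth three an automaton with $O(n)$ locations can have a value of algebraic degree $2^{\Omega(2^n/n^2)}$. A doubly exponential upper bound holds at every fixed depth. Lastly, we prove that approximation within an error given in binary is PSPACE-hard for acyclic one-clock automata of depth two (Section 5).

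All three lower bounds rest on one construction. Using $O(n)$ locations, we charge a strategy for the squared distance from the clock value to the even, or the odd, multiples of $2^{-n}$. Alternating the two charges makes an optimal strategy step through exponentially many prescribed instants, although no guard distinguishes them.

The closest earlier lower bound is the PSPACE-hardness of one-clock priced timed games, due to Fearnley, Ibsen-Jensen and Savani [4]. They also double the number of breakpoints with two states per level, and encode bit strings as instants. Their construction uses two opposing players, while we have only maximisation and averaging. Our recursion refines a piecewise linear approximation of a parabola, as Yarotsky's does for neural networks [11]. Quadratic penalties for incorrect delays appear in [1, 9].

For Section 3 we also need a lemma on finite-horizon Markov decision processes (MDPs). Balaji et al. [3] proved that recognising an optimal first action is EXPTIME-complete when the horizon is in binary. Our reduction requires comparison with a threshold, which their paper leaves open, so we include a proof of this auxiliary lemma.

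## 2 One-Clock Clock-Dependent Probabilistic Timed Automata

**Preliminaries.** We use standard facts about maximising a non-negative terminal payoff in an MDP with finitely supported distributions [7]. Non-terminating runs have payoff zero. The value function satisfies the Bellman equations, and is the least non-negative function that dominates the terminal payoffs and its own expectation under every action. It is approached by deterministic strategies over finite horizons. A finite MDP has an optimal memoryless deterministic strategy, and its values can be computed by linear programming.

**The model.** We use the definitions of [9], specialised to one clock $x$. A cdPTA has finitely many locations, one of them initial, and finitely many probabilistic edges. Each location has an invariant, which is a bounded interval with endpoints in $\mathbb N$. An edge has a source location and a guard, which is such an interval contained in the source invariant. For each clock value in the guard, the edge gives a distribution over *outcomes*. An outcome specifies a target location and whether $x$ is reset. Its probability is a continuous piecewise linear function of $x$, with rational coefficients and breakpoints in $\mathbb N$.

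As in [9], outcomes of positive probability respect the target invariant, and some edge can always be taken after a suitable delay. A strategy alternates between choosing a delay permitted by the invariant, possibly zero, and choosing an enabled edge. Time divergence is not required.

Given a set $F$ of target locations, the *value* $\mathrm{val}(\mathcal P)$ is the supremum over strategies of the probability of reaching $F$ from the initial location with $x=0$. The *maximal reachability problem* asks whether the value is at least, or greater than, a given rational. The *minimal reachability problem* asks whether the corresponding infimum is at most, or less than, a given rational.

**Depth and simple automata.** An *arc* is an outcome of an edge whose probability is not identically zero on the guard. It is *variable* if that probability is not constant on the guard. The *depth* of a cdPTA is the supremum of the number of variable arcs along a path in its location graph. Cycles of constant arcs do not add to the depth.

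We call a one-clock cdPTA *simple* if it satisfies the following conditions:

- All guards and invariants are $x\le1$, and there are no resets.
- The probability of each arc is affine and strictly positive on $[0,1]$.
- There are two absorbing locations, $\mathsf{win}$ and $\mathsf{lose}$, and every strategy reaches one of them with probability 1.

The target is $\mathsf{win}$ unless stated otherwise. A simple cdPTA is *acyclic* if its only cycles are the loops on these two locations.

*Example 1.* The one-clock automaton of [9, Example 2] must pass three consecutive edges with guard $x<1$. They succeed with probabilities $x$, $1-x$ and $1-x/2$, so the depth is three. It is optimal to take all three at $x=1-\sqrt3/3$, and the value is $\sqrt3/9$. ∎

The following upper bounds, proved in Appendix A, allow arbitrary guards, invariants and resets.

**Proposition 1.** *Let $\mathcal P$ be a one-clock cdPTA of encoding length $|\mathcal P|$.*

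1. *If its depth is at most one, its value is rational and computable in polynomial time.*
2. *If its depth is at most two, its value is rational and computable in exponential time.*
3. *For each fixed $d$, if its depth is at most $d$, its value is algebraic of degree at most $2^{2^{\mathrm{poly}(|\mathcal P|)}}$.*

## 3 EXPTIME-Hardness of Reachability for One-Clock cdPTAs

**Theorem 1.** *The maximal and minimal reachability problems are EXPTIME-hard for simple cdPTAs of depth at most two, with threshold $1/2$ and with either strict or non-strict comparison. The maximal reachability problem for one-clock cdPTAs of depth at most two is EXPTIME-complete.*

We first introduce a notation for building simple cdPTAs, and then use it to simulate exponentially many steps of a finite MDP.

**Reward systems.** A *reward system* has finitely many nodes, each with a non-empty finite set of *moves* $(f,\lambda)$. The *reward* $f:[0,1]\to\mathbb R$ is continuous, and $\lambda$ assigns to the nodes non-negative rational weights of total at most $1/2$. The *solution* of the system is the unique family of bounded functions satisfying

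$$
u_l(x)=\sup_{y\in[x,1]}\ \max_{(f,\lambda)\text{ a move of }l}\Big(f(y)+\sum_j\lambda(j)\,u_j(y)\Big).\tag{1}
$$

It exists because the right-hand side is a contraction. It is the optimal expected total reward when a strategy repeatedly waits and chooses a move, the missing weight being the probability of stopping. Multiplying all rewards by a positive constant multiplies $u$ by that constant.

The contraction is monotone, which gives a *comparison principle*. If the functions $W_l$ are bounded and non-increasing, and $W_l(y)\ge f(y)+\sum_j\lambda(j)W_j(y)$ for every $y$ and every move of every node $l$, then $u\le W$.

For $k\in\mathbb N$ and $b\in\{0,1\}$, define

$$
\gamma_{k,b}(y)=\operatorname{dist}\big(y,\;2^{-k}(2\mathbb Z+b)\big)^2 .
$$

This function is $2^{1-k}$-Lipschitz on $\mathbb R$. A system is *$d$-admissible* if every move has total weight at most $1/4$ and a reward of the form $\rho-\kappa\gamma_{k,b}$. Here $\rho$ is a rational polynomial of degree at most $d$, the number $\kappa\ge0$ is rational, and $k$ is written in unary.

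**Lemma 1.** *Fix $d\ge2$. From a $d$-admissible system and a node $l$, one can compute in polynomial time a rational $\eta>0$ and a simple cdPTA $\mathcal P$ of depth at most $d$ such that*

$$\mathrm{val}(\mathcal P)=\tfrac12+\tfrac\eta2\,u_l(0).$$

*The locations are the nodes and $O(k_{\max}+d)$ others, where $k_{\max}$ is the largest index $k$ used. If the system is acyclic, so is $\mathcal P$.*

*Proof.* We first eliminate the functions $\gamma_{k,b}$. On $[0,1]$ we have $\gamma_{0,0}(y)=y^2$ and $\gamma_{0,1}(y)=(1-y)^2$. Moreover,

$$
\gamma_{k+1,0}=\min(\gamma_{k,0},\gamma_{k,1}),\qquad
\gamma_{k+1,1}=\tfrac12(\gamma_{k,0}+\gamma_{k,1})-4^{-k-1}.\tag{2}
$$

The first identity is immediate. For the second, put $h=2^{-k}$ and let $a$ and $h-a$ be the distances from $y$ to the two neighbouring multiples of $h$. Then $\frac12(a^2+(h-a)^2)-h^2/4=(a-h/2)^2$.

Add nodes $G_{k,b}$ for $k\le k_{\max}$, with the following moves.

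- $G_{0,b}$ has one move, with the quadratic reward $-\gamma_{0,b}(y)-2y$ and no weights.
- $G_{k+1,0}$ has two moves of reward zero. One puts weight $1/2$ on $G_{k,0}$, and the other puts weight $1/2$ on $G_{k,1}$.
- $G_{k+1,1}$ has one move, with reward $8^{-k-1}$ and weight $1/4$ on each of $G_{k,0}$ and $G_{k,1}$.

By induction on $k$,

$$
u_{G_{k,b}}(x)=-2^{-k}\big(\gamma_{k,b}(x)+2x\big).\tag{3}
$$

Indeed, by (2), the best move at time $y$ yields the right-hand side of (3) at $y$. That function is non-increasing because $\gamma_{k,b}$ is 2-Lipschitz, so waiting does not help.

Choose a rational $\eta_1>0$ with $2^k\eta_1\kappa\le1/4$ for all original moves. In each such move, replace the reward $\rho-\kappa\gamma_{k,b}$ by $\eta_1(\rho(y)+2\kappa y)$, and add weight $2^k\eta_1\kappa$ on $G_{k,b}$. By (3), the solution on the original nodes is now $\eta_1u$. All rewards are polynomials of degree at most $d$, and all moves have total weight at most $1/2$.

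We now turn this system into a cdPTA. The *signed value* of a state is twice its maximum probability of reaching $\mathsf{win}$, minus one. Signed values obey the same Bellman equations as values, and equal $1$ at $\mathsf{win}$ and $-1$ at $\mathsf{lose}$.

Add a location $\mathsf{coin}$ leading to $\mathsf{win}$ and $\mathsf{lose}$ with probability $1/2$ each. Put $p=(1+x)/4$ and $Z_0=\mathsf{lose}$. For $1\le i<d$, add a location $Z_i$ whose only edge leads to $Z_{i-1}$ with probability $p$, and to $\mathsf{coin}$ otherwise. By induction its signed value is $-p^i$, since this function decreases with $x$.

Each node becomes a location, and each move $(\rho,\lambda)$ becomes an edge. Write $\rho=\sum_{i=0}^d r_ip^i$. Starting from $s_d=r_d$, define for $i=d,\dots,1$

$$c_i=|s_i|+1,\qquad s_{i-1}=r_{i-1}+c_i .$$

The edge distributes its probability as follows, where contributions with the same target are added:

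- $\lambda(j)$ to each node $j$;
- $\eta_2(c_i-s_ip)$ to $Z_{i-1}$, for $1\le i\le d$;
- $\eta_2|s_0|$ to $\mathsf{win}$ if $s_0>0$, and to $\mathsf{lose}$ if $s_0<0$;
- the remainder to $\mathsf{coin}$.

The rational $\eta_2>0$ is the same for all edges, and is small enough that the second and third items total at most $1/4$. All arcs then have strictly positive affine probabilities. The last three items contribute the signed value

$$
\eta_2\Big(s_0+\sum_{i=1}^d\big(s_ip^i-c_ip^{i-1}\big)\Big)=\eta_2\,\rho .
$$

The signed values of the nodes therefore satisfy (1) with all rewards multiplied by $\eta_2$. Uniqueness gives the claimed formula with $\eta=\eta_1\eta_2$.

Each edge from a node leaves the set of nodes for good with probability at least $1/2$, so $\mathcal P$ is simple. A variable arc from a node leads to $\mathsf{coin}$ or to some $Z_i$ with $i<d$, so the depth is at most $d$. No cycles are introduced apart from the two absorbing loops, and all numbers have polynomial length. ∎

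**Making the clock tick.** Consider a finite MDP with state set $S$, in which each state $s$ has a non-empty finite set $D(s)$ of rational distributions over $S$. Its Bellman operator is

$$(\Phi v)(s)=\max_{\mu\in D(s)}\sum_{s'}\mu(s')\,v(s').$$

Let $N=2^n$ with $n\ge1$. Let $w_0\in\mathbb Q^S$, let $\varphi$ be a rational polynomial, and let $M>0$ bound both $|w_0|$ and $|\varphi|$ on $[0,1]$. Let $\kappa\ge40MN^2$ be rational.

The *ticking system* has nodes $S\times\{0,1\}$. For each $\mu\in D(s)$, node $(s,b)$ has a move with reward

$$\varphi(1-y)-\kappa\,\gamma_{n,b}(y)$$

and weight $\mu(s')/4$ on each $(s',1-b)$. Node $(s,0)$ also has a *stopping move*, with reward $w_0(s)$ and no weights.

For $0\le t\le N$, let $J_t=\{z\in[0,1]:|z-t/N|\le 1/(2N)\}$. For $1\le t\le N-1$, put

$$
m_t=\max_{z\in J_t}\big(\varphi(z)-\kappa(z-t/N)^2\big),\qquad w_t=m_t+\tfrac14\Phi w_{t-1},\tag{4}
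$$

where scalars are added to every coordinate.

**Lemma 2.** *If $w_t\le w_{t+2}$ for $0\le t\le N-3$, then $u_{(s,1)}(0)=w_{N-1}(s)$ for all $s\in S$.*

*Proof.* We work with the remaining time $z=1-y$. Since $N$ is even, $\gamma_{n,b}(1-z)=\gamma_{n,b}(z)$. For $z\in J_t$, this equals $(z-t/N)^2$ if $t\equiv b\pmod 2$, and is at least $1/(4N^2)$ otherwise.

For the lower bound, let $z_t$ attain the maximum in (4), and let $z_0=0$. Then $z_0\le z_1\le\dots\le z_{N-1}$. We have $u_{(s,\,t\bmod2)}(1-z)\ge w_t(s)$ whenever $z\ge z_t$. For $t=0$, use the stopping move. For $t>0$, wait until the remaining time is $z_t$, choose a distribution attaining $(\Phi w_{t-1})(s)$, and apply induction. The case $t=N-1$, $z=1$ is the required bound.

For the upper bound, note that $|m_t|\le M$, and hence $|w_t|\le2M$. Extend the sequence by the constant vectors $w_{-1}=-8M$ and $w_N=2M$. Then $w_t\le w_{t+2}$ for $-1\le t\le N-2$. Given $z$, let $t$ be least with $z\in J_t$, and define

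$$
W_{(s,b)}(1-z)=\begin{cases}w_t(s)&\text{if }t\equiv b\pmod2,\\ w_{t-1}(s)&\text{otherwise.}\end{cases}
$$

These functions are non-increasing in the clock value and lie in $[-8M,2M]$. Since $W_{(s,0)}\ge w_0(s)$, they dominate the stopping moves. Evaluate any other move of $(s,b)$ at $1-z$, with continuation $W$. There are four cases.

- If $t\equiv b$ and $1\le t\le N-1$, it yields at most $m_t+\frac14(\Phi w_{t-1})(s)=w_t(s)$.
- If $t=0$ and $b=0$, it yields at most $M-2M\le w_0(s)$.
- If $t=N$ and $b=0$, it yields at most $M+M/2\le w_N(s)$.
- If $t\not\equiv b$, it yields at most $M-10M+M/2<-8M$.

The comparison principle gives $u_{(s,1)}(0)\le W_{(s,1)}(0)=w_{N-1}(s)$. ∎

The auxiliary lemma on finite MDPs is as follows. Its proof is in Appendix B.

**Lemma 3.** *For every language in EXPTIME there are a finite MDP and a state $s^*$ with the following property. From an input word one can compute in polynomial time a rational vector $v\in[-1,1]^S$ and a number $n\ge1$, in unary, such that $(\Phi^{2^n-1}v)(s^*)$ is positive if the word is in the language, and negative otherwise.*

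*Proof (of Theorem 1).* Apply Lemma 3 to an EXPTIME-complete language, and put $N=2^n$. Form the ticking system with

$$
w_0=v,\quad M=N,\quad \kappa=40N^3,\quad \delta=\frac{3N}{8\kappa},\quad \varphi(z)=\frac{3Nz+1}{4}-\kappa\delta^2 .
$$

Here $0<\delta<1/(2N)$ and $\kappa\delta^2<1/4$, so $0\le\varphi\le M$ on $[0,1]$. Completing the square gives

$$
\varphi(z)-\kappa(z-t/N)^2=\frac{3t+1}{4}-\kappa(z-t/N-\delta)^2 .
$$

Hence $m_t=(3t+1)/4$. The operator $\Phi$ commutes with positive scaling and with adding a constant, so (4) yields

$$w_t=t+4^{-t}\,\Phi^tv .$$

Since $|\Phi^tv|\le1$, the hypothesis of Lemma 2 holds.

Add an initial node with a single move, of reward $-(N-1)/4$ and weight $1/4$ on $(s^*,1)$. Its solution at time zero is $4^{-N}(\Phi^{N-1}v)(s^*)$. The system is 2-admissible and has polynomial size. Lemma 1 gives a simple cdPTA of depth at most two whose value is greater than $1/2$ if the word is in the language, and less than $1/2$ otherwise.

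In a simple cdPTA, the minimum probability of reaching $\mathsf{lose}$ is $1-\mathrm{val}(\mathcal P)$. This gives hardness of the minimal problem. Membership in EXPTIME for the maximal problem is Proposition 1(2). ∎

## 4 Algebraic Degree of Optimal Probabilities and Delays

*Example 1 (continued).* By Proposition 1(2), Sproston's example has the least depth at which a one-clock value can be irrational. Its square root comes from maximising a cubic once. With Lemma 2 we can maximise a different cubic at each of exponentially many instants. ∎

**Theorem 2.** *There are simple cdPTAs $\mathcal P_n$ of depth at most three, with $O(n)$ locations and encoding length polynomial in $n$, whose values have algebraic degree $2^{\Omega(2^n/n^2)}$.*

*Adding two locations and one reset gives a one-clock cdPTA of depth at most four that has optimal strategies, all of which take the first edge at one and the same clock value. This clock value has the same algebraic degree as $\mathrm{val}(\mathcal P_n)$.*

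*Proof.* Use the ticking system of a one-state MDP, with

$$N=2^n,\qquad w_0=0,\qquad \varphi(z)=z^3/3,\qquad M=1,\qquad \kappa=50N^3 .$$

For $1\le t\le N-1$ we have $0\le\varphi(t/N)\le m_t\le\varphi((t+1)/N)$. Thus $m_t$ is non-decreasing in $t$, and by (4) so is $w_t$. Lemma 2 therefore applies. Lemma 1 with $d=3$ gives an automaton $\mathcal P_n$ of the stated size, with value $\frac12+\frac\eta2w_{N-1}$. It remains to bound the degree of

$$w_{N-1}=\sum_{t=1}^{N-1}4^{t+1-N}m_t .$$

Let $\psi_t(z)=z^3/3-\kappa(z-t/N)^2$ and $a_t=25N^4-t$. Then

$$\psi_t'(z)=(z-\kappa)^2-100N^2a_t .$$

The function $\psi_t$ is strictly concave on $[0,1]$. Its derivative is positive at $t/N$, and is at most $1-\kappa/N<0$ at $(t+\frac12)/N$. Its maximum over $J_t$ is therefore attained at the smaller root $\kappa-10N\sqrt{a_t}$ of the derivative. This gives

$$m_t=\psi_t(\kappa)+\tfrac23\big(10N\sqrt{a_t}\big)^3 .$$

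Consequently $w_{N-1}=q_0+\sum_{t=1}^{N-1}q_t\sqrt{a_t}$, where all $q_t$ are rational and $q_t>0$ for $t\ge1$.

The field $E=\mathbb Q(\sqrt{a_1},\dots,\sqrt{a_{N-1}})$ is Galois over $\mathbb Q$. Its degree is $2^r$, where $r$ is the dimension over $\mathbb F_2$ of the span of the $a_t$ modulo rational squares. Every non-trivial automorphism changes the sign of at least one $\sqrt{a_t}$, and so strictly decreases $w_{N-1}$. Hence $w_{N-1}$ generates $E$ and has degree $2^r$.

To bound $r$, choose a basis from among the $a_t$. Let $p$ be a prime with $2p\le N-1$. The $a_t$ are $N-1$ consecutive integers, so they include two consecutive multiples of $p$. One of these is divisible by $p$ exactly once, and it follows that $p$ divides some basis element. Each basis element has at most $\log_2(25N^4)\le4n+5$ prime factors. Writing $\pi$ for the prime-counting function, Chebyshev's bound gives

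$$r\ge\frac{\pi((N-1)/2)}{4n+5}=\Omega(2^n/n^2).$$

For the second statement, let $V=\mathrm{val}(\mathcal P_n)$. Add locations $A$ and $B$, each with one edge and with guard and invariant $x\le1$, and make $A$ initial. The edge of $B$ leads to $\mathsf{win}$ with probability $1-x$, and to $\mathsf{lose}$ otherwise. The edge of $A$ leads to $\mathsf{coin}$ with probability $1-x$ and to $B$ with probability $x/2$. With the remaining probability $x/2$, it resets the clock and enters the initial location of $\mathcal P_n$.

Taking this edge at time $y$ and continuing optimally succeeds with probability

$$\frac{1-y}{2}+\frac{y(1-y)}2+\frac{yV}2=\frac{1+yV-y^2}{2}.$$

The unique maximiser is $y=V/2$. An optimal continuation exists because the contraction (1) preserves continuity, so all its suprema are attained. ∎

## 5 Approximation of Reachability Probabilities

The values constructed for Theorem 1 are doubly exponentially close to $1/2$. That theorem therefore does not exclude approximation within $\varepsilon$ in time polynomial in $|\mathcal P|$ and $\log(1/\varepsilon)$. The next result excludes it unless P = PSPACE, for refinements of the region graph of [9] and for every other method.

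**Theorem 3.** *The following problem is PSPACE-complete. Given an acyclic simple cdPTA $\mathcal P$ and a rational $\varepsilon>0$ in binary, with the promise that $|\mathrm{val}(\mathcal P)-\frac12|\ge\varepsilon$, decide whether $\mathrm{val}(\mathcal P)>\frac12$. Hardness holds at depth at most two.*

*Proof.* Consider a prenex quantified Boolean formula with $n$ variables, numbered in the order of quantification, whose matrix is a conjunction of $m$ non-empty clauses. Put $\theta=2^{-n-3}/m$, and let $q$ be the least integer with $2^{1-q}\le\theta$. Define

$$h_i=2^{-iq},\qquad \Lambda=2/h_n,\qquad \kappa=\Lambda^4/\theta .$$

In the following process a strategy chooses times $0\le y_1\le\dots\le y_n\le y\le1$.

1. For $i=1,\dots,n$, a bit $b_i$ is chosen, by the strategy if variable $i$ is existential and by a fair coin otherwise. The strategy then chooses $y_i$ and receives $\Lambda b_ih_i-\kappa\gamma_{iq,b_i}(y_i)$.
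2. A clause is drawn uniformly. The strategy chooses one of its literals, say "variable $j$ equals $c$", and a time $y$. It receives $-\Lambda y-f(y)$, where $f=h_j^{-2}\gamma_{jq,c}$.

This process has a layered graph with $O(n+m)$ nodes. Multiplying its transition probabilities by $1/4$, and its rewards in layer $k\ge0$ by $4^k$, gives an acyclic 2-admissible system with the same optimal expected reward.

Let $X=\sum_ib_ih_i\in[0,1]$, and let $R$ be the total reward of a play. The choices $y_i=\sum_{k\le i}b_kh_k$ and $y=X$ give $R=-f(X)$. We show that every play satisfies

$$R\le\theta-f(X).\tag{5}$$

Let $a_i$ be a point of $h_i(2\mathbb Z+b_i)$ nearest to $y_i$, and let $e=\max_i|y_i-a_i|$. We claim that $y\ge X-\Lambda e$. If $e\ge h_n/2$, the right-hand side is non-positive and the claim holds. Otherwise, put $a_0=y_0=0$. The difference $a_i-a_{i-1}$ belongs to $h_i(2\mathbb Z+b_i)$ and is at least $-2e>-h_i$, so it is at least $b_ih_i$. Summing gives $a_n\ge X$, and hence $y\ge X-e\ge X-\Lambda e$.

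The function $f$ is $\Lambda$-Lipschitz, so $y\mapsto\Lambda y+f(y)$ is non-decreasing and $2\Lambda$-Lipschitz on $\mathbb R$. Therefore

$$R\le-\kappa e^2-\Lambda(y-X)-f(y)\le-\kappa e^2+2\Lambda^2e-f(X)\le\theta-f(X),$$

which is (5).

Now $X/h_j$ is the sum of an even integer, the bit $b_j$, and a number in $[0,\theta]$. Thus $f(X)\le\theta$ if the chosen literal is true, and $f(X)\ge(1-\theta)^2\ge1/2$ if it is false.

If the formula is true, the optimal expected reward is accordingly at least $-\theta$. If it is false, then under any strategy the coins follow a fixed refuting strategy with probability at least $2^{-n}$. In that event a false clause is drawn with probability at least $1/m$. By (5), the expected reward is at most $\theta-2^{-n-1}/m=-3\theta$. Add $2\theta$ to the rewards at the initial node, apply Lemma 1, and take $\varepsilon=\eta\theta/2$. This proves hardness.

For membership, let $\mathcal P$ have $\ell$ locations, and let $C$ bound the sum of the absolute slopes of the probabilities on any edge. Given a deterministic strategy, round down to a multiple of $1/k$ every clock value at which it takes an edge. This preserves the order of those values, and changes each distribution by at most $C/k$ in $\ell_1$-norm. At most $\ell$ edges are taken before absorption, so the success probability changes by at most $\ell C/k$.

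For $k>\ell C/\varepsilon$, the optimum over strategies restricted to this grid therefore lies on the same side of $1/2$ as the value. It can be computed by a recursion of depth $\ell$ on rationals of polynomial length, which uses polynomial space. ∎

## 6 Conclusion

We have shown that clock-dependent probabilities make reachability provably intractable with a single clock that runs once from 0 to 1. For one-clock maximal reachability, depth two is the first at which polynomial time fails, and depth three is the first at which values can be irrational. At depth three their algebraic degree can already be doubly exponential.

Our upper bounds concern only maximal reachability at bounded depth. We have not determined the exact complexity from depth three onwards, where Theorem 2 shows that sums of exponentially many square roots arise. Theorem 3 uses an exponentially small error, and makes no claim about approximation within a fixed constant.

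## A Proof of Proposition 1

### A.1 Preliminaries

Let $0=c_0<\dots<c_m$ list zero and all constants occurring in guards, in invariants and as breakpoints. The *regions* are the points $\{c_i\}$ and the intervals $(c_i,c_{i+1})$. Call the closure of a region a *block*. Let $\Theta$ be the disjoint union of the blocks, ordered as $\{c_0\},[c_0,c_1],\{c_1\},\dots$.

We let the clock range over $\Theta$. Guards and invariants are evaluated on the underlying region, probabilities are extended affinely to its block, and a reset leads to the first block. We consider only states that satisfy their invariant, and allow delays and edges in any order. Let $V(l,y)$ be the maximum probability of reaching $F$ in this MDP.

The value at the initial state is $\mathrm{val}(\mathcal P)$. One inequality holds because the original model embeds in the new one. For the other, take a deterministic strategy over a finite horizon, and contract every interval block slightly towards its midpoint. This preserves the order of clock values and moves each into its region. Merging consecutive delays and inserting zero delays gives a strategy of $\mathcal P$. As the contraction tends to the identity, the probability of success within the horizon converges to the original one.

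Delete the edges leaving $F$. The *rank* of a location is the largest number of variable arcs on a path from it. Let $L_{-1}=F$, and for $r\ge0$ let $L_r$ be the set of locations of rank at most $r$. No arc leaves $L_r$, and all arcs between locations of $H_r=L_r\setminus L_{r-1}$ are constant.

A *grid* is a finite subset of $\Theta$ containing all endpoints of blocks. Its *cells* are the closed intervals between consecutive grid points of the same block. A *description* of $L_r$ consists of a grid $T_r$ and, for each cell $C$ and each $l\in L_r$ whose invariant holds on $C$, a finite set $A(l,C)$ of polynomials of degree at most $\max(r,0)$. We require that:

- each of these polynomials is at most $V(l,\cdot)$ on $C$;
- their maximum equals $V(l,\cdot)$ on the interior of $C$.

For $L_{-1}$, take the endpoints of the blocks and the constant polynomial 1.

### A.2 Extending a description by one rank

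Suppose that $L_{r-1}$ has been described, and let $C$ be a cell of $T_{r-1}$. A *plan* $\pi$ on $C$ assigns to each location of $H_r$ either an edge enabled on $C$ or the instruction *wait*. It also assigns to each $j\in L_{r-1}$ a polynomial in $A(j,C)$. Locations whose invariant fails on $C$ are ignored.

Starting from $l\in H_r$, follow the plan with the clock frozen at $y\in C$, until one of the following events occurs:

- **(a)** An arc enters some $j\in L_{r-1}$. The payoff is $V(j,0)$ if the arc resets the clock, and otherwise the chosen polynomial evaluated at $y$.
- **(b)** An arc resets the clock and enters some $l'\in H_r$.
- **(c)** The current location $l'$ has the instruction *wait*.

Let $g^\pi_l(y)$ be the expected payoff contributed by (a). Arcs within $H_r$ are constant, so the probabilities of the events (b) and (c), for each $l'$, do not depend on $y$. For the same reason, $g^\pi_l$ is a fixed rational linear combination of products of one arc probability and one payoff. It is therefore a polynomial of degree at most $r$. For $r=0$, note that all the arcs involved are constant.

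Obtain $T_r$ by adding to $T_{r-1}$ the critical points in $C$ of every non-constant $g^\pi_l$, for all $C$, $\pi$ and $l$. Let $\mathcal M_r$ be the finite MDP with locations in $H_r$ and clock values in $T_r$, which stops with payoff $V$ on entering $L_{r-1}$.

**Lemma 4.** *The values of $\mathcal M_r$ agree with $V$. For each cell $[t,t']$ of $T_r$ and each $l\in H_r$, we may take $A(l,[t,t'])$ to consist of the polynomials $g_l^\pi+c_l^\pi$. Here $\pi$ ranges over the plans on the enclosing cell of $T_{r-1}$, and $c_l^\pi$ is the expected contribution of payoffs $V(l',0)$ in case (b) and $V(l',t')$ in case (c).*

*Proof.* Let $U$ be the value function of $\mathcal M_r$, and put $U=V$ on $L_{r-1}$. For $y$ in a cell $[t,t']$, define a finite MDP $\mathcal N_y$ on $H_r$ as follows. At $l$, one may stop with payoff $U(l,t')$, or take an enabled edge with its probabilities evaluated at $y$. Entering $L_{r-1}$ stops with payoff $V$, and a reset into $l'\in H_r$ stops with payoff $U(l',0)$.

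For $t<y<t'$, define $U(l,y)$ to be the value of $l$ in $\mathcal N_y$. The function $V$ satisfies the Bellman inequalities of $\mathcal M_r$, and consequently those of each $\mathcal N_y$. Hence $U\le V$.

Put $h_l^\pi=g_l^\pi+c_l^\pi$, for now defining $c_l^\pi$ with $U$ in place of $V$. The polynomials chosen by $\pi$ are lower bounds on $V$, so $h_l^\pi(y)$ is at most the value of $l$ in $\mathcal N_y$. Thus

$$h_l^\pi(y)\le U(l,y)\qquad\text{for } y\in[t,t'].$$

At the endpoints, this uses the fact that $U(\cdot,t)$ and $U(\cdot,t')$ satisfy the Bellman inequalities of $\mathcal N_t$ and $\mathcal N_{t'}$. At an interior point $y$, equality holds for the plan that combines an optimal memoryless strategy of $\mathcal N_y$ with polynomials that are maximal at $y$.

By the choice of $T_r$, each $h_l^\pi$ is monotone on $[t,t']$. Also, $U(l,y)\ge U(l,t')$ throughout the cell. For $t\le y<y'<t'$, a plan that is optimal at $y'$ therefore gives

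$$
U(l,y')=h_l^\pi(y')\le\max\{h_l^\pi(y),h_l^\pi(t')\}\le\max\{U(l,y),U(l,t')\}=U(l,y).
$$

So $U(l,\cdot)$ is non-increasing on every cell. It is also non-increasing along $T_r$, and hence satisfies the Bellman inequalities for all delays. It satisfies those for edges by construction. Therefore $V\le U$, and both assertions follow. ∎

Locations of $L_{r-1}$ keep their polynomials on the smaller cells, so we have obtained a description of $L_r$.

*Proof (of Proposition 1).* (1) For $r\le1$ the polynomials $g_l^\pi$ are affine, so $T_1=T_0=T_{-1}$. It suffices to solve $\mathcal M_0$ and then $\mathcal M_1$. Both have polynomial size and rational data.

(2) For each fixed $r$, induction shows that the numbers of plans, polynomials and grid points are at most $2^{\mathrm{poly}(|\mathcal P|)}$. Each polynomial in the descriptions of $L_0$ and $L_1$, and each $g_l^\pi$ for $r=2$, is obtained by solving a linear system of polynomial size. Its coefficients are thus rationals of polynomial length. Since its degree is at most two, the points of $T_2$ are also rationals of polynomial length. The payoffs of $\mathcal M_2$ come from $\mathcal M_0$ and $\mathcal M_1$ at points of $T_1$, and from the description of $L_1$ elsewhere. Hence $\mathcal M_2$ has rational data, and can be built and solved in exponential time.

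(3) Let $K_r$ be the field generated over $\mathbb Q$ by the points of $T_r$. By induction, the values of $\mathcal M_r$ and the coefficients in the description of $L_r$ lie in $K_r$. Each new point of $T_r$ is a root of a non-zero polynomial of degree less than $r$ over $K_{r-1}$. For $d\ge2$, the value therefore has algebraic degree at most $d^{|T_d|}\le2^{2^{\mathrm{poly}(|\mathcal P|)}}$. ∎

## B Proof of Lemma 3

We encode stacks as numbers in a large base, as in [8]. Signed quantities are represented relative to a common offset, as in [3]. Our offset is minus the square of a stack value, which keeps it known exactly throughout the computation.

### B.1 Sweeping machines

A *sweeping machine* has a finite state set $Q$, letters $1,\dots,g$, and a transition function $\Delta:Q\times\{1,\dots,g\}\to Q\times\{2,\dots,g\}^*$. The letter $1$ is an end marker. A configuration is a triple $(q,\sigma,\tau)$ with $\sigma,\tau\in\{2,\dots,g\}^*1$. If $\Delta(q,a)=(q',o)$, the steps are

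$$
(q,a\sigma,\tau)\to(q',\sigma,o\tau)\quad\text{if }a\ne1,\qquad\qquad (q,1,\tau)\to(q',o\tau,1)\quad\text{if }a=1 .
$$

One sweep applies a deterministic finite transducer to the stored word and reverses the result. Two sweeps simulate a step of a deterministic one-tape Turing machine: the first computes the next configuration, and the second restores its orientation. The total overhead is polynomial.

For a language in EXPTIME we may therefore fix a sweeping machine with a state $q_{\rm acc}$ that is never left. From an input word we can compute, in polynomial time, a configuration $c_0$ and a unary $n\ge1$ such that the word is in the language if and only if the state after $2^n-1$ steps is $q_{\rm acc}$.

### B.2 Simulation by a Bellman operator

Put $G=g+1$, $K=G^2+3$ and $B=8KG^3$. For a word, let $\langle a_0a_1\cdots a_k\rangle=\sum_ia_iB^{-i}$. The empty word has value zero, and a word beginning with $a$ has value in $[a,a+\frac14]$.

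Encode $c=(q,\sigma,\tau)$ by the vector

$$\xi(c)=(1,\ \alpha,\ \beta,\ \beta^2,\ \mathbf e_q),\qquad \alpha=\langle\sigma\rangle,\quad\beta=\langle\tau\rangle,$$

where $\mathbf e_q$ is the unit vector of $q$. We index the first coordinate by $0$ and the last $|Q|$ coordinates by states. All entries lie in $[0,G^2]$. The *norm* of a linear form in $\xi$ is the sum of the absolute values of its coefficients.

Call $m=(q,a)$ a *mode*, and let $\Delta(m)=(q',o)$. Both $\hat\beta=\langle o\rangle+B^{-|o|}\beta$ and $\hat\beta^2$ are linear forms in $\xi$, of norms at most $G$ and $G^2$. Define a linear map $A_m$ and a linear form $\ell_m$ by

$$
A_m\xi=\begin{cases}(1,\ B(\alpha-a),\ \hat\beta,\ \hat\beta^2,\ \mathbf e_{q'})&\text{if }a\neq1,\\ (1,\ \hat\beta,\ 1,\ 1,\ \mathbf e_{q'})&\text{if }a=1,\end{cases}
$$

$$
\ell_m(\xi)=2a\alpha-a^2-(1-\xi_q)-[a=1]\,B^{-2}\hat\beta^2 ,
$$

where $[a=1]$ is 1 if $a=1$ and 0 otherwise. Each coordinate of $A_m$ has norm at most $BG$, and $\ell_m$ has norm at most $G^2+2$. Hence the forms

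$$L_{m,i,\pm}(\xi)=\ell_m(\xi)\pm KB^{-2}(A_m\xi)_i$$

have norm at most $K$. On encodings of configurations, the second summand has absolute value at most $KG^3/B=1/8$.

The MDP has states $(i,+)$ and $(i,-)$ for each coordinate $i$. For a form $L=\sum_j\lambda_j\xi_j$ of norm at most $K$, let the distribution $\mu_L$ give mass $|\lambda_j|/K$ to $(j,\operatorname{sign}\lambda_j)$, and divide the remaining mass equally between $(0,+)$ and $(0,-)$. The distributions available at $(i,\pm)$ are the $\mu_{L_{m,i,\pm}}$, one for each mode $m$.

Represent a configuration $c$ by the vector

$$R_c(i,\pm)=-\alpha^2\pm K\xi_i(c).$$

The expectation of $R_c$ under $\mu_L$ is $-\alpha^2+L(\xi(c))$. We claim that, if $c\to c'$, then

$$\Phi R_c=B^{-2}R_{c'} .\tag{6}$$

For any mode $m=(q,a)$,

$$-\alpha^2+\ell_m(\xi(c))=-(\alpha-a)^2-(1-\xi_q(c))-[a=1]\,B^{-2}\hat\beta^2 .\tag{7}$$

Suppose that $m$ consists of the state and first letter of $c$. Then $A_m\xi(c)=\xi(c')$, and (7) equals $-B^{-2}\alpha'^2$, where $\alpha'$ is the first stack value of $c'$. For $a=1$, this uses $\alpha=1$ and $\alpha'=\hat\beta$. This mode therefore yields $B^{-2}R_{c'}(i,\pm)$, which is at least $-G^2/B^2-1/8\ge-1/4$.

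For any other mode, either $\xi_q(c)=0$ or $|\alpha-a|\ge3/4$. Then (7) is at most $-9/16$, and the mode yields at most $-9/16+1/8<-1/4$. The correct mode thus attains the maximum, which proves (6).

Finally, take $v=R_{c_0}/((K+1)G^2)\in[-1,1]^S$ and $s^*=(q_{\rm acc},+)$. By (6), $(\Phi^tv)(s^*)$ is a positive multiple of $-\alpha^2+K\xi_{q_{\rm acc}}$, evaluated at the configuration reached after $t$ steps. Since $1\le\alpha^2<K$, this is positive if that configuration has state $q_{\rm acc}$, and negative otherwise. Taking $t=2^n-1$ completes the proof. ∎
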